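# Responsible Bandit Learning under Local Privacy: Second-Order Coverage and Polylogarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for recommendation and healthcare must protect individual responses while controlling risk. In the mean-volatility model of Zhao et al. (2024), an agent observing $\epsilon$-locally private rewards maximizes the probability that a utility ends in a given interval. Under a threshold strategy, this probability is known to approach a limit at rate $O(1/(\epsilon\sqrt n))$. This paper gives a closed-form approximation with error $O(1/n)$, uniformly as $\epsilon$ decreases. It also determines the largest probability attainable by any strategy, to within $1/n$ up to logarithmic factors, and identifies the complete term of order $n^{-1/2}$. Finally, an explicit index rule followed by $\sqrt n$ rounds of dynamic programming is shown to have polylogarithmic regret against the best strategy, with no penalty for privacy.

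## Introduction

Online services learn from responses that users may not wish to reveal. Differential privacy (Dwork and Roth 2014) limits what such responses disclose, and its local version has been adapted to bandits (Ren et al. 2020). To account for risk as well, Zhao et al. (2024) maximize the probability that a private mean-volatility utility $T_n$ lies in $[c-a,c+a]$. We call this probability the *coverage*.

Their work builds on the nonlinear and strategic central limit theorems of Chen and Epstein (2022) and Chen, Feng, and Zhang (2022). Their Theorem 1 states that, under Laplace noise and a threshold strategy, $T_n$ tends to a bandit-distributed variable $\eta_1$, and that the coverage converges at rate $O(1/(\epsilon\sqrt n))$. The same family of limits underlies several recent tests (Chen, Yan, and Zhang 2023; Zhang et al. 2025; Wang et al. 2025).

This first-order theory leaves two gaps. (i) Its error grows as privacy becomes stricter. A rate $O(\log n/n)$ is known for Euler schemes with a discontinuous drift (Bencheikh and Jourdain 2020), but their increments are Gaussian, whereas here the law of the increment changes with the arm. (ii) It does not say how far a strategy is from the best one at horizon $n$. This is delicate, because state-dependent third moments can move the law of a martingale by order $\log n/\sqrt n$ (Bolthausen 1982; see also Fan 2016).

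Our contributions are as follows, where $\tilde O$ hides a fixed power of $\log n$:

- We give an explicit formula for the coverage of the threshold strategy, with error $O(1/n)$ uniformly in $\epsilon$.
- We construct a strategy whose coverage is within $\tilde O(1/n)$ of the finite-horizon optimum.
- We determine that optimum with error $\tilde O(1/n)$. The expansion contains a logarithmic term of Bolthausen's order and the full constant that follows it.

Section 1 sets up the model. Section 2 presents the algorithm and the theorems. Section 3 applies them to testing, and Section 4 discusses limitations. The proofs are in the Appendix.

## 1. A Finite-Horizon Framework for LDP TAB

### Local Differential Privacy for the Bandit Model

The two-armed bandit (TAB) has arms $L$ and $R$, which generate independent i.i.d. rewards $W_i^L,W_i^R$ in an interval of length $\kappa$. Their means are $\mu_L=\bar\mu>\underline\mu=\mu_R$, and their common variance is $\sigma^2$. After pulling arm $\vartheta_i$, the agent observes $Z_i$, the reward plus independent $\mathrm{Laplace}(\kappa/\epsilon)$ noise. Each arm's response has variance $\sigma_\epsilon^2=\sigma^2+2\kappa^2/\epsilon^2$. A strategy $\theta$ chooses arms from past responses only, so it satisfies $\epsilon$-local differential privacy (LDP).

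Let $\xi^j$ be the standardized private response of arm $j$, and put
$$\gamma_j=E(\xi^j)^3,\qquad \rho=(\kappa/\sigma_\epsilon)^3 .$$
Then $|\gamma_j|\le\rho\le\epsilon^3$.

We assume $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ arbitrary but fixed, and $n\ge\max(3,\sigma_\epsilon^2)$. For smaller $n$ the bound $O(1/(\epsilon\sqrt n))$ is trivial. **All implied constants depend only on $\kappa,\epsilon_0,\bar\mu,\underline\mu,c$ and $a$**, locally uniformly in $a>0$.

### Responsible Two-Armed Bandit

The utility, coverage and regret are
$$T_m=\frac1n\sum_{i\le m}Z_i+\frac1{\sqrt n}\sum_{i\le m}\frac{Z_i-\mu_{\vartheta_i}}{\sigma_\epsilon},\qquad P_n(\theta)=P(|T_n-c|\le a),$$
$$\mathrm{Reg}_n(\theta)=n\Big(\sup_{\theta'}P_n(\theta')-P_n(\theta)\Big).$$
Zhao et al. (2024) measure regret against the limiting coverage. We use the best strategy at the same horizon, since the limit need not be an upper bound for finite $n$.

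Set $h=n^{-1/2}$, $t_k=kh^2$, $\beta=(\bar\mu+\underline\mu)/2$, and
$$s=1+\sigma_\epsilon h\in[1,2],\qquad b=\frac{\bar\mu-\underline\mu}{2s},\qquad r=\frac as,\qquad x_0=\frac{\beta-c}{s}.$$
The state $X_m=(T_m-c+(1-m/n)\beta)/s$ starts at $x_0$. Pulling arm $j$ adds an independent copy of
$$\Xi_j=b_jh^2+h\xi^j,\qquad b_L=b,\quad b_R=-b,$$
and the target is $|X_n|\le r$.

Let $j(x)=L$ and $\operatorname{sgn}x=-1$ for $x\le0$. Otherwise let $j(x)=R$ and $\operatorname{sgn}x=1$. The threshold strategy $\theta^*$ of Zhao et al. pulls $j(X_{m-1})$ in round $m$.

Write $\Pi_jg(x)=Eg(x+\Xi_j)$, $\Delta=\Pi_L-\Pi_R$ and $\bar X_k=X_{n-k-1}$. Define the Bellman values by
$$V_0=1_{[-r,r]},\qquad V_{k+1}=\max_j\Pi_jV_k .$$
Telescoping $EV_k(X_{n-k})$ gives the following standard identity.

**Lemma 1.** We have $\sup_\theta P_n(\theta)=V_n(x_0)$, and
$$V_n(x_0)-P_n(\theta)=\sum_{k=0}^{n-1}E\Big[|\Delta V_k(\bar X_k)|\,1\{\vartheta_{n-k}\text{ does not maximize }\Pi_jV_k(\bar X_k)\}\Big].$$

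## 2. Algorithms and Theoretical Results

### Laplace Mechanism

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\phi_t$ be the $N(0,t)$ density. For $y\ge0$ define
$$J(t,y)=e^{-2br}\Phi\Big(\frac{bt-r-y}{\sqrt t}\Big),\qquad U(t,y)=\Phi\Big(\frac{bt+r-y}{\sqrt t}\Big)-J(t,y),$$
$$w_e=tU_{yyy}-2rJ_{yy}+4(br-1)J_y+4b(1-2br)J,\qquad w_o=tU_{yyy}-4brJ_y .$$
Then put $u(t,x)=U(t,|x|)$ and
$$w(t,x)=\frac{\gamma_R-\gamma_L}{12}\,w_e(t,|x|)+\frac{\gamma_R+\gamma_L}{12}\operatorname{sgn}(x)\,w_o(t,|x|).$$
If $s$ is replaced by $1$, then $u(1,x_0)$ becomes $P(|\eta_1-c|\le a)$ (Chen, Feng, and Zhang 2022, Corollary 3.1).

**Theorem 1.** Under the Laplace mechanism,
$$P_n(\theta^*)=u(1,x_0)+\frac{w(1,x_0)}{\sqrt n}+O\Big(\frac1n\Big),\tag{1}$$
where $w(1,x_0)=O(\rho)$. Moreover, $\mathrm{Reg}_n(\theta^*)=O\big((1+\rho\sqrt n)\log n\big)$.

**Remark 1.1.** Since $u(1,x_0)$ is smooth in $s$, formula (1) recovers the rate $O(1/(\epsilon\sqrt n))$. For $c=\beta$,
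$$u(1,0)=\Phi(r+b)-e^{-2br}\Phi(b-r),$$
$$w(1,0)=\frac{\gamma_R-\gamma_L}{6}\Big[(2-r^2-3br)\phi(r+b)+2b(1-2br)e^{-2br}\Phi(b-r)\Big].$$
Here $u(1,0)$ has positive derivatives in $r$ and $b$. For small $\epsilon$, the distance to $P(|\eta_1-c|\le a)$ is therefore exactly of order $1/(\epsilon\sqrt n)$, so a better rate requires a corrected approximation. Rescaling by $s$ alone reduces the error to $O(\epsilon^3/\sqrt n+1/n)$.

We next improve the strategy. Put
$$\nu=\frac{(\gamma_L-\gamma_R)\sqrt n}{12b},\qquad z_k(x)=\frac{|x|-r-bt_k}{\sqrt{t_k}} .$$

> **Algorithm 1: Index rule with lookahead $M$ (strategy $\hat\theta^M$)**
>
> 1. Compute $V_0,\dots,V_{M-1}$.
> 2. **For** $m=1,\dots,n$, set $k=n-m$ and $x=X_{m-1}$, and do steps 3–5.
> 3. **If** $k\ge M$, pull $j(x)$ when $\nu(1-z_k(x)^2)\le k$, and the other arm otherwise.
> 4. **If** $k<M$, pull an arm maximizing $\Pi_jV_k(x)$.
> 5. Observe the private response and compute $X_m$.

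**Theorem 2.** Under the Laplace mechanism, for $1\le M\le n$,
$$\mathrm{Reg}_n(\hat\theta^M)=\tilde O\big(1+n/M^2\big).$$
In particular, $M=\lceil\sqrt n\rceil$ gives polylogarithmic regret, uniformly in $\epsilon$.

The optimum is governed by two half-line problems that involve neither $a$ nor $c$. For $q\ge0$, let $v_0=1_{(-\infty,0]}$ and
$$v_{k+1}(y)=\max\{Ev_k(y+\xi^R),\,Ev_k(y+q+\xi^L)\},\qquad A_k^+(q)=\int(v_k-v_0)\,dy .$$
Define $A_k^-(q)$ in the same way, with $(\xi^R,\xi^L)$ replaced by $(-\xi^L,-\xi^R)$.

The transition density of Brownian motion with drift $-b\operatorname{sgn}x$ is (Karatzas and Shreve 1991, Section 6.5)
$$f(t,x,y)=\phi_t(y-x)e^{b|x|-b|y|-b^2t/2}+be^{-2b|y|}\Phi\Big(\frac{bt-|x|-|y|}{\sqrt t}\Big).$$
Let $f_\pm=f(1,x_0,\pm r)$. With $\mathcal N$ standard normal, let $S=\frac16[(\gamma_L-\gamma_R)(1-\mathcal N^2)]^+$, so that $ES=|\gamma_L-\gamma_R|/(3\sqrt{2\pi e})$.

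**Theorem 3.** Under the Laplace mechanism, with $M_*=\lceil\sqrt n\log^3n\rceil$ and $q=2b/\sqrt n$,
$$\sup_\theta P_n(\theta)=u(1,x_0)+\frac{w(1,x_0)+f_+A^+_{M_*}(q)+f_-A^-_{M_*}(q)}{\sqrt n}+\tilde O\Big(\frac1n\Big).\tag{2}$$
The limits $\mathfrak a_\pm=\lim_{k\to\infty}\big(A_k^\pm(0)-ES\log k\big)$ exist and are finite. With $0\log0=0$,
$$A^\pm_{M_*}(q)=E\Big[S\log\frac{S\sqrt n}{2eb}\Big]+\mathfrak a_\pm+\tilde O(n^{-1/6}).\tag{3}$$

**Remark 3.1.** The sequence $A_k^\pm(0)$ is nondecreasing, and $A_1^\pm(0)$ is half the $L^1$ distance between the distribution functions of $\xi^L$ and $\xi^R$. For fixed $\epsilon$, the regret of $\theta^*$ is therefore:

- of order $\sqrt n\log n$ if $\gamma_L\ne\gamma_R$;
- of order $\sqrt n$ if $\gamma_L=\gamma_R$ but $\xi^L$ and $\xi^R$ have different laws;
- $\tilde O(1)$ if the two laws agree, because then $A_k^\pm(q)=0$.

### Gaussian Mechanism

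**Corollary 1.** Suppose the noise is $N(0,\sigma_g^2)$, where $\sigma_g^2=2\kappa^2\ln(1.25/\delta)/\epsilon^2$ and $0<\delta<1$. Then Theorems 1–3 hold with $\sigma_\epsilon^2=\sigma^2+\sigma_g^2$, uniformly in $\epsilon$ and $\delta$. In this case $\rho\le\epsilon^3(2\ln(1.25/\delta))^{-3/2}$.

## 3. Hypothesis Test

Zhao et al. (2024) test $\mathbf H_0:\bar\mu-\underline\mu\ge d_0$, with $\beta$ known, by running $\theta^*$ with $c=\beta$ and rejecting when $|T_n-\beta|$ is large. Consider the boundary $\bar\mu-\underline\mu=d_0>0$. By Remark 1.1, for small $\epsilon$ the limiting critical value gives a rejection probability that exceeds the nominal level $\alpha$ by order $1/(\epsilon\sqrt n)$. Theorem 1 corrects this.

**Corollary 2.** Fix $\alpha\in(0,1)$. Let $r_\alpha$ solve $\Phi(r+b)-e^{-2br}\Phi(b-r)=1-\alpha$ with $b=d_0/(2s)$, and put
$$c_{n,\alpha}=s\Big(r_\alpha-\frac{w(1,0)}{\sqrt n\,\partial_ru(1,0)}\Big|_{r=r_\alpha}\Big).$$
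At the boundary of $\mathbf H_0$, under either mechanism, $P(|T_n-\beta|>c_{n,\alpha})=\alpha+O(1/n)$.

## 4. Discussion

The factor $1/\epsilon$ in the known rate comes from a change of scale. Once the scale is corrected, stricter privacy makes the bandit approximation more accurate. Up to $\tilde O(1/n)$, all of the coverage that the threshold strategy loses is lost in the last $\tilde O(\sqrt n)$ rounds.

The results have several limitations. As in the original model, the means and the variance are known. Formula (1) and the index rule also use third moments, and the lookahead uses the reward laws. The proofs need noise with a density, so they do not cover the Bernoulli mechanism. We have not optimized the powers of $\log n$, and we report no simulations.

## References

Avellaneda, M.; and Lin, F.-H. 1987. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40: 803–847.

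Bencheikh, O.; and Jourdain, B. 2020. Convergence in total variation of the Euler-Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.

Bolthausen, E. 1982. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10: 672–688.

Chen, Z.; and Epstein, L. G. 2022. A central limit theorem for sets of probability measures. *Stochastic Process. Appl.*, 152: 424–451.

Chen, Z.; Feng, S.; and Zhang, G. 2022. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442.

Chen, Z.; Yan, X.; and Zhang, G. 2023. Strategic two-sample test via the two-armed bandit process. *J. R. Stat. Soc. B*, qkad061.

Dwork, C.; and Roth, A. 2014. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9: 211–407.

Fan, X. 2016. Exact rates of convergence in some martingale central limit theorems. arXiv:1608.08887.

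Karatzas, I.; and Shreve, S. E. 1991. *Brownian Motion and Stochastic Calculus*. Springer.

Lindvall, T.; and Rogers, L. C. G. 1986. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14: 860–872.

Petrov, V. V. 1975. *Sums of Independent Random Variables*. Springer.

Ren, W.; Zhou, X.; Liu, J.; and Shroff, N. B. 2020. Multi-armed bandits with local differential privacy. arXiv:2007.03121.

Talay, D.; and Tubaro, L. 1990. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8: 483–509.

Wang, J.; Wen, Q.; Zhang, Y.; Yan, X.; and Shi, C. 2025. A two-armed bandit framework for A/B testing. arXiv:2507.18118.

Zhang, Y.; Zhao, S.; Wan, B.; Wang, J.; and Yan, X. 2025. Strategic A/B testing via maximum probability-driven two-armed bandit. arXiv:2506.22536.

Zhao, S.; Cui, W.; Jiang, B.; Kong, L.; and Yan, X. 2024. Responsible bandit learning via privacy-protected mean-volatility utility. In *Proceedings of AAAI*, volume 38.

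## Appendix

### A. Preliminaries

We may assume that $n$ exceeds a constant. The letters $C$ and $c_0$ denote positive constants that may change from line to line. Derivatives at $x=0$ are taken from the left.

We use the following structure of the responses: $\xi^j=\zeta+\chi_j$, where $\zeta$ is a centered Laplace or normal variable with variance in $[c_0,1]$, independent of $\chi_j$, and
$$E\chi_j=0,\qquad E\chi_L^2=E\chi_R^2,\qquad|\chi_j|^3\le\rho\le C .$$
Consequently $E\Xi_j=b_jh^2$, $E\Xi_j^2=h^2+O(h^4)$, $E\Xi_j^3=\gamma_jh^3+O(h^4)$ and $E|\Xi_j|^p\le C_ph^p$.

Put
$$\mathcal L_j=\tfrac12\partial_x^2+b_j\partial_x-\partial_t,\qquad\omega_k=k^{-3/2}+hk^{-1/2},\qquad\Psi_t(x)=(1+|x|/\sqrt t)^{-4}.$$
For $t\ge h^2$ we have $\Psi_t(x+y)\le\Psi_t(x)(1+|y|/h)^4$. Taylor remainders therefore keep the envelope $\Psi_t$ after averaging over one step.

With $z=(|x|-r-bt)/\sqrt t$, the identity $e^{-2br}\phi(z+2r/\sqrt t)=\phi(z)e^{-2r|x|/t}$ gives, for $0<t\le1$,
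$$u_x=-\operatorname{sgn}(x)\frac{\phi(z)}{\sqrt t}\big(1-e^{-2r|x|/t}\big),\qquad\partial_ru\ge\frac{\phi(z)}{\sqrt t},\tag{4}$$
$$|\partial_t^i\partial_x^l\partial_r^mu|\le C(1+|z|)^Ct^{-i-(l+m)/2}\phi(z)\qquad(1\le i+l+m\le4).\tag{5}$$
The part of $u$ coming from $J$ satisfies (5) with an extra factor $e^{-r|x|/t}$. The function $u$ is $C^2$ in $x$, and $(b_j-b_{j(x)})u_x\le0$ for both arms.

At $y=0$, writing $J_0=-J_y$, direct differentiation gives
$$J_{yy}=(r/t-b)J_0,\qquad J_{yyy}=\big(1/t-(r/t-b)^2\big)J_0,$$
$$tU_{yyy}=-4brJ_0,\qquad tU_{yyyy}=(6r/t-2r^3/t^2-6rb^2)J_0 .$$
Substitution shows that $w_o=\partial_yw_e=0$ at $y=0$, so $w$ is $C^1$ in $x$. Since $\mathcal L_RU=\mathcal L_RJ=0$,
$$\mathcal L_{j(x)}u=0,\qquad\mathcal L_{j(x)}w+\tfrac16\gamma_{j(x)}u_{xxx}=0.\tag{6}$$

**Lemma 2.** For every strategy, and all $m\le n$, $y\in\mathbb R$, $\ell\ge h$ and $k\ge1$,
$$P(|X_m-y|\le\ell)\le\frac{C\ell}{h\sqrt{m+1}},\qquad E\Psi_{t_k}(X_m-y)\le C\sqrt{\frac k{m+1}} .$$
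For $m\ge n/2$, the density of $X_m$ is at most $C$.

*Proof.* Fix an integer $B\le n$ and let $K_m=B^{-1/2}\sup_yP(|X_m-y|\le h\sqrt B)$. Covering the line by intervals gives $E\Psi_{t_k}(X_m-y)\le C\sqrt k\,K_m$ for $k\ge B$.

For $g_k=h\phi_{t_k}(\cdot-y)$ and $k\le2n$, Taylor's formula gives $|\Pi_jg_k-g_{k+1}|\le Ck^{-1/2}\omega_k\Psi_{t_k}(\cdot-y)$. Telescoping $Eg_{B+i}(X_{m-i})$ yields
$$K_m\le\frac C{\sqrt{m+1}}+C\sum_{i=1}^m\big[(B+i)^{-3/2}+hi^{-1/2}\big]K_{m-i},$$
with $C$ independent of $B$. Also
$$\sum_{i=1}^m\big[(B+i)^{-3/2}+hi^{-1/2}\big]e^{-Bt_i}\sqrt{\frac{m+1}{m-i+1}}\le\frac C{\sqrt B}.$$
Indeed, for $i\le m/2$ the square root is bounded and one sums directly. The remaining terms total at most $Cm(B+m)^{-3/2}+C\sqrt{t_m}\,e^{-Bt_m/2}$.

Thus $K^*=\max_m\sqrt{m+1}\,e^{-Bt_m}K_m$ satisfies $K^*\le C+CB^{-1/2}K^*$. Taking $B$ to be a large constant bounds $K^*$, and the first two claims follow by covering. The last claim follows because $\Xi_j$ has density at most $Ch^{-1}\Psi_{t_1}$. ∎

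The next lemma is the classical local Edgeworth expansion (Petrov 1975). We include the argument because we need derivatives and uniform constants.

**Lemma 3.** Let $\pi_k$ be the density of $k^{-1/2}$ times a sum of $k\ge3$ independent copies of $\xi^j$. For $0\le l\le3$,
$$\Big|\pi_k^{(l)}(z)-\phi^{(l)}(z)+\frac{\gamma_j}{6\sqrt k}\phi^{(l+3)}(z)\Big|\le\frac C{k(1+|z|)^4}.$$

*Proof.* The characteristic function $\varphi$ of $\xi^j$ satisfies $|\varphi(\lambda)|\le(1+c_0\lambda^2)^{-1}$. Its first four derivatives satisfy the same bound up to a constant factor. Let $g_0=\gamma_j(i\lambda)^3/(6\sqrt k)$ and
$$\mathcal R(\lambda)=\varphi(\lambda/\sqrt k)^k-e^{-\lambda^2/2}(1+g_0).$$
By Fourier inversion it suffices to show that $\int(1+|\lambda|)^3|\mathcal R^{(m)}|\,d\lambda\le C/k$ for $m\le4$.

For $|\lambda|\le c_1\sqrt k$ with $c_1$ small, $\varphi(\lambda/\sqrt k)^k=\exp(-\lambda^2/2+g_0+g_1)$. Here $|g_0+g_1|\le\lambda^2/4$ and $|g_1^{(m)}|\le C|\lambda|^{4-m}/k$. Hence $|\mathcal R^{(m)}|\le Ck^{-1}e^{-\lambda^2/8}$ in this range.

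For larger $|\lambda|$, the derivatives of the $k$th power are at most $Ck^2(1+c_0\lambda^2/k)^{-k}$. Their contribution is at most $Ck^4(1+c_0c_1^2)^{3-k}$. The Gaussian term also contributes an exponentially small amount. ∎

### B. Proof of Theorem 1

We telescope an approximate value function, as in Talay and Tubaro (1990). The jumps of the payoff at $\pm r$ are handled by exact one-arm distribution functions.

Let $r_R=r$ and $r_L=-r$, and put
$$F_k^R=\Pi_R^k1_{(-\infty,r]},\qquad F_k^L=\Pi_L^k1_{[-r,\infty)},$$
$$G^R(t,x)=G^L(t,-x)=\Phi\Big(\frac{r+bt-x}{\sqrt t}\Big),\qquad\tilde F^i=G^i+\frac{h\gamma_it}6G^i_{xxx}.$$
For $k\ge3$, $t=t_k$ and $1\le l\le4$, Lemma 3 gives
$$|\partial_x^l(F_k^i-\tilde F^i)|\le Ck^{-1}t^{-l/2}\Psi_t(x-r_i).\tag{7}$$

*Step 1: the singular part.* Put $\bar F(x)=EF_k^i(x+h\zeta)$ and $\chi_j'=b_jh^2+h\chi_j$, so that $\Pi_jF_k^i(x)=E\bar F(x+\chi_j')$. The first three moments of $\chi'_L$ exceed those of $\chi'_R$ by $2bh^2$, $0$ and $h^3(\gamma_L-\gamma_R)+O(h^4)$, respectively. Their fourth moments are $O(h^4(\rho+h))$. Moreover,
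$$\bar F'-(F_k^i)'=O\big(h^2t^{-3/2}\Psi_t(x-r_i)\big),\qquad\bar F'''-(F^i_k)'''=O\big(ht^{-2}\Psi_t(x-r_i)\big).$$
For $k\ge3$, Taylor's formula and (7) therefore give
$$\Delta F_k^i=2bh^2\tilde F^i_x+\tfrac{h^3}6(\gamma_L-\gamma_R)G^i_{xxx}+O\big((hk^{-3/2}+\rho k^{-2})\Psi_t(x-r_i)\big).$$
Since $\Pi_iF_k^i=F^i_{k+1}$ and $\mathcal L_i\tilde F^i+\frac h6\gamma_iG^i_{xxx}=0$, it follows that
$$\Pi_jF_k^i-F^i_{k+1}=h^2\mathcal L_j\tilde F^i+\tfrac{h^3}6\gamma_jG^i_{xxx}+1_{j\ne i}\,O\big((hk^{-3/2}+\rho k^{-2})\Psi_t(x-r_i)\big).\tag{8}$$
If $j=j(x)\ne i$, then $|x-r_i|\ge r$. Hence $\Psi_t(x-r_i)\le Ck^2h^4$, and the error in (8) is $O(h^4)$.

*Step 2: the regular part.* Let
$$D=u+hw-(\tilde F^L+\tilde F^R-1)=D^0+hD^1,\qquad D^0=u-G^L-G^R+1 .$$
On $x>0$ all terms involving $G^R$ cancel. What remains are derivatives of $J$ and $1-G^L$, whose only singularity is at $(t,x)=(0,-r)$. The side $x\le0$ is symmetric.

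Thus $D^0$ and $D^1$ have bounded derivatives on each side of $0$, and they vanish to all orders at $t=0$. Across $x=0$, the function $D^0$ is $C^2$ and $D^1$ is $C^1$. A step that crosses $0$ therefore adds $O(|\Xi_j|^3+h\Xi_j^2)$ to the Taylor remainder, and it requires $|\Xi_j|\ge|x|$. Hence
$$\Pi_jD(t_k)-D(t_{k+1})=h^2\mathcal L_jD+\tfrac{h^3}6\gamma_jD^0_{xxx}+O\big(h^4+h^3\Psi_{t_1}(x)\big).\tag{9}$$

*Step 3: the expansion.* Set $H_k=F_k^L+F_k^R-1+D(t_k)$. Then $H_0=1_{[-r,r]}$. Integrating (7) gives $H_n(x_0)=u(1,x_0)+hw(1,x_0)+O(h^2)$.

By (6), the main terms in (8) and (9) add up to
$$h^2(b_j-b_{j(x)})(u_x+hw_x)+\tfrac{h^3}6(\gamma_j-\gamma_{j(x)})u_{xxx}.\tag{10}$$
This vanishes for $j=j(x)$, so for $k\ge3$,
$$|\Pi_{j(x)}H_k-H_{k+1}|\le C\big(h^4+h^3\Psi_{t_1}(x)\big).$$
The bound also holds for $k\le2$. In that case the terms involving $D$ are $O(h^4)$, and Markov's inequality gives $\Delta F_k^i(x)=O(h^4)$ when $|x-r_i|\ge r$.

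Telescoping along $\theta^*$ and applying Lemma 2 bounds $|P_n(\theta^*)-H_n(x_0)|$ by
$$Cnh^4+Ch^3\sum_{k<n}(n-k)^{-1/2}=O(h^2).$$
This proves (1). The bound $w(1,x_0)=O(\rho)$ follows from $|\gamma_j|\le\rho$.

*Step 4: arbitrary strategies.* In (10) the term containing $u_x$ is nonpositive. Also $|w_x|\le C\rho t^{-1}\Psi_t(|x|-r)$. For $k\ge3$ and either arm, we thus have
$$\Pi_jH_k-H_{k+1}\le C(\rho+h)k^{-3/2}\Psi_{t_k}(|x|-r)+C\big(h^4+h^3\Psi_{t_1}(x)\big).$$
By Lemma 2, the expectations of the right side at $\bar X_k$ sum to $O((\rho+h)h\log n)$.

For $k\le2$, we have $\|\bar F'\|_1\le1$, and $\bar F''$ has total variation at most $Ch^{-2}$. Since $\chi_L$ and $\chi_R$ share two moments, $\|\Delta F_k^i\|_1\le C(h^2+\rho h)$. As $\bar X_k$ has a bounded density, these rounds contribute $O(h^2+\rho h)$.

Therefore $P_n(\theta)\le H_n(x_0)+C(\rho+h)h\log n$ for every $\theta$, which proves the regret bound. ∎

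### C. A Smoothing Estimate

A *policy kernel* is an operator $Q=p(x)\Pi_L+(1-p(x))\Pi_R$, where $p:\mathbb R\to[0,1]$ is Borel. We write $Q^{(k)}$ for any product of $k$ such kernels.

**Lemma 4.** For $0\le k\le n$ and bounded Borel $g$, we have $\|\Delta Q^{(k)}g\|_\infty\le C\omega_{k+1}\|g\|_\infty$.

The proof uses reflection coupling (Lindvall and Rogers 1986). It then borrows regularity from the limiting heat equation, an idea familiar from homogenization (Avellaneda and Lin 1987).

*Proof.* Let $\|g\|_\infty\le1$.

*Step 1: coupling.* We claim that, for $1\le k\le n$,
$$|Q^{(k)}g(x)-Q^{(k)}g(x')|\le C(1+|x-x'|/h)k^{-1/2}.\tag{11}$$
Measure distances in units of $h$, and couple two copies of the chain as follows. First draw their arms and add the variables $hb_j+\chi_j$ independently, reaching $y_1$ and $y_2$. Then move the first copy to $y=y_1+\zeta$. If $f_\zeta$ is the density of $\zeta$, move the second copy to $y$ with probability $\min\{1,f_\zeta(y-y_2)/f_\zeta(y-y_1)\}$, and otherwise to $y_1+y_2-y$. After meeting, the copies move together.

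Since $f_\zeta$ is symmetric, the marginals are correct. Since it is unimodal, the second stage never reverses the order of the copies. That stage therefore preserves their expected distance.

Choose a constant $B\ge1+2\sup|hb_j+\chi_j|$, and let $p_0=P(\zeta\ge B)\ge c_0$. Let $d$ be the current distance. With probability at least $p_0$, the copies meet or their distance falls by at least $B$. For $d\le B$ this event forces a meeting. The expected distance grows by at most $2bh$ when $d>B$, and by at most $B$ otherwise.

Hence $Y=d+(B/p_0)1_{d>0}$ and its next value $Y'$ satisfy, conditionally on the past and while $Y>0$,
$$EY'\le Y+2bh,\qquad P(Y'\le Y-1)\ge p_0 .$$
Let $\varphi(y)=1-e^{-y/\ell}$, where $\ell=p_0\sqrt k/(8b)$. Then
$$\varphi(y+y')\le\varphi(y)+\varphi'(y)\big(y'-1_{y'\le-1}/(2\ell)\big),$$
and $2bh\le p_0/(4\ell)$. So $\varphi(Y)$ decreases in expectation by at least $c_0/\ell^2$ per round while $0<Y\le\ell$.

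By optional stopping, the probability that $Y$ stays in $(0,\ell]$ for $k$ rounds, or exits above $\ell$, is at most $C\varphi(Y_0)\le CY_0/\sqrt k$. This proves (11).

*Step 2: iteration.* Let $\alpha_k$ be the supremum of $\|\Delta Q^{(k)}g\|_\infty$ over all products and all $\|g\|_\infty\le1$. It is nonincreasing in $k$ and at most $2$.

Take $3k\le n$, split a product of length $3k$ into three blocks of length $k$, and put $g_i=\phi_{t_i}*Q^{(k)}g$. By (11),
$$\|Q^{(k)}g-g_1\|_\infty\le Ck^{-1/2},\qquad\|\partial_x^lg_i\|_\infty\le C\sqrt{i/k}\;t_i^{-l/2}\quad(1\le l\le4).$$
Taylor's formula gives $\|\Pi_jg_i-g_{i+1}\|_\infty\le C\sqrt{i/k}\,\omega_i$ for $i\le2k+1$.

After the second block, the function therefore differs from $g_{k+1}$ by at most $C(k^{-1/2}\log2k+h\sqrt k)$. The third block maps $g_{k+1}$ to $g_{2k+1}+\sum_{0\le i<k}Q^{(i)}d_i$, where $\|d_i\|_\infty\le C\omega_k$. Also $\|\Delta g_{2k+1}\|_\infty\le C\omega_k$. Hence
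$$\alpha_{3k}\le C\big(k^{-1/2}\log2k+h\sqrt k\big)\alpha_k+C\omega_k\Big(1+\sum_{0\le i<k}\alpha_i\Big).$$

Let $\alpha^*=\max_{1\le k\le c_1n}\alpha_k/\omega_k$, and fix an integer $B'$. For $k\le c_1n$, the last sum is at most $2B'+C\alpha^*(B'^{-1/2}+\sqrt{c_1})$. Use the recursion for $k\ge B'$, monotonicity between multiples of $3$, and $\alpha_k\le2$ for small $k$. This gives
$$\alpha^*\le C_{B'}+C\big(B'^{-1/2}\log2B'+\sqrt{c_1}\big)\alpha^* .$$
Taking $B'$ large and $c_1$ small bounds $\alpha^*$. Monotonicity extends the estimate to all $k\le n$. ∎

### D. The Optimal Action Gap

Put $\Lambda=\log n$. Call a quantity *negligible* if it is uniformly $O(n^{-p})$ for every $p$. Write $g\preceq g'$ if $|g|$ is at most $C\Lambda^Cg'$ plus a negligible quantity. Let
$$\psi_k(x)=\phi(z_k(x)),\qquad\tau_k=k^{-1/2}\omega_k=k^{-2}+h/k .$$
We use three elementary facts.

* **(F1)** Under any strategy, the displacement over $m\le n$ rounds exceeds $\lambda\sqrt{t_m}$ with probability at most $Ce^{-c_0\lambda}$. This follows from $Ee^{\pm c_0\xi^j/\sqrt m}\le e^{C/m}$. The probability is negligible for $\lambda=\Lambda^2$.
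* **(F2)** We have $(1+|z_k|)^C\psi_k\preceq\psi_k$, and the left side is negligible where $|z_k|>\Lambda$. Changing $k$ by $O(k/\Lambda^2)$, or changing $x$ or $r$ by $O(\sqrt{t_k}/\Lambda)$, produces a weight that is $\preceq\psi_k(x)$.
* **(F3)** If $|x|\le r/2$ and $|z_k|\le\Lambda$, then $t_k\ge c_0\Lambda^{-2}$. Hence $k^{-3/2}\psi_k\preceq\tau_k\psi_k$ on $|x|\le r/2$, and $k^{-3/2}e^{-r|x|/t_k}\psi_k\preceq\tau_k\psi_k$ everywhere.

**Lemma 5.** There is $k_1=\tilde O(1)$ such that, for $k_1\le k<n$,
$$\Delta V_k-I_k\preceq\tau_k\psi_k,\qquad\text{where }\ I_k=2bh^2u_x(t_k,\cdot)\Big[1+\frac\nu k(z_k^2-1)\Big].$$

*Proof.* *Step 1: one step applied to $u$.* Write $u_k=u(t_k,\cdot)$ and
$$B_k^j=\Big[h^2(b_j-b_{j(x)})+\frac{h\gamma_j}{6k}(z_k^2-1)\Big]u_x(t_k,x),$$
so that $I_k=B_k^L-B_k^R$. For $k\ge\Lambda^6$,
$$\Pi_ju_k-u_{k+1}-B_k^j\preceq\tau_k\psi_k.\tag{12}$$
To prove this, discard steps longer than $h\Lambda^2$ by (F1), and use (5), (6) and (F2).

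- On $|x|>r/2$, use Taylor's formula with a fourth-order remainder, which is $\preceq k^{-2}\psi_k$. Then use $h^3u_{xxx}-(h/k)(z_k^2-1)u_x\preceq k^{-3/2}e^{-r|x|/t_k}\psi_k$ and (F3).
- On $|x|\le r/2$, use a third-order remainder, which is valid because $u_{xx}$ is Lipschitz. Both this remainder and the term containing $\gamma_j$ are $\preceq k^{-3/2}\psi_k$, so (F3) applies.

The drift part of $B_k^j$ is nonpositive and vanishes for $j=j(x)$. Each $B_k^j$ is continuous, and $h\,\partial_xB_k^j\preceq\tau_k\psi_k$. Therefore $d_k=\max_j\Pi_ju_k-u_{k+1}$ satisfies
$$d_k\preceq k^{-3/2}\psi_k,\qquad d_k(x')-d_k(x)\preceq\Big(1+\frac{|x'-x|}h\Big)\tau_k\psi_k(x).\tag{13}$$
The second bound holds for $|x'-x|\le C\sqrt{t_k}/\Lambda$.

*Step 2: barriers.* The first bound in (13) holds uniformly for radii in $[r/2,2r]$. Let $\Lambda^{C_1}$ be its logarithmic factor. Set $k_0=\lceil\Lambda^{C_1+6}\rceil$, and let $u_k^\pm$ be $u_k$ computed with the radius $r\pm hk_0\log k$. We claim that, up to negligible errors,
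$$u_k^-\le V_k\le u_k^+\qquad(k_0\le k\le n).$$
For $k=k_0$ this follows from (F1), because the radius is shifted by at least $\Lambda^3\sqrt{t_{k_0}}$.

Passing from $k$ to $k+1$ moves the radius by order $hk_0/k$. Compute $z_k$ and $\psi_k$ with the current radius. Where $|z_k|\le\Lambda$, (4) shows that this move changes $u_{k+1}$ by at least $c_0k_0k^{-3/2}\psi_k$ in the required direction. That change dominates the bound on $d_k$. Elsewhere $d_k$ is negligible. The Bellman operator is monotone and commutes with adding constants, so the claim follows by induction.

By (5) and (F2), we obtain
$$\mathcal E_k:=V_k-u_k\preceq k^{-1/2}\psi_k\qquad(k\ge k_0^3).\tag{14}$$

*Step 3: smoothing the error.* The difference $\max_j\Pi_jV_k-\max_j\Pi_ju_k$ lies between $\Pi_L\mathcal E_k$ and $\Pi_R\mathcal E_k$. Hence $\mathcal E_{k+1}=Q_k\mathcal E_k+d_k$ for some policy kernel $Q_k$. For $k\ge k_1:=2k_0^3$ and $\ell=\lfloor k/\Lambda^6\rfloor$, iteration gives
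$$\Delta\mathcal E_k=\Delta Q^{(\ell)}\mathcal E_{k-\ell}+\sum_{i=1}^{\ell}\Delta Q^{(i-1)}d_{k-i}.$$

The operator $\Delta Q^{(i-1)}$ annihilates constants. Let $g$ be uniformly bounded. By Lemma 4 and (F1), $|\Delta Q^{(i-1)}g(x)|$ is at most $C\omega_i$ times the oscillation of $g$ on $|x'-x|\le\Lambda^2\sqrt{t_i}$, plus a negligible quantity. For $i\le\ell+1$, these intervals are short enough for (F2).

By (14), the first term is $\preceq\omega_kk^{-1/2}\psi_k=\tau_k\psi_k$. By (13), the sum is $\preceq\psi_k$ times
$$\sum_{i\le\ell}\omega_i\min\{\sqrt i\,\tau_k,\;k^{-3/2}\}\le\tau_k\sum_{i\le\ell}i^{-1}+hk^{-3/2}\sum_{i\le\ell}i^{-1/2}\le C\Lambda\tau_k .$$
Together with (12), this proves the lemma. ∎

### E. Proof of Theorem 2

Regret is at most $n$, so we may assume $M\ge k_1$. By Lemma 1, only rounds with $k\ge M$ contribute. In those rounds Algorithm 1 pulls $L$ when $I_k>0$ and $R$ when $I_k<0$. A mistake therefore implies that both $|\Delta V_k|$ and $|I_k|$ are at most $|\Delta V_k-I_k|$.

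By Lemma 5, states with $\psi_k\le n^{-2}$ cost $\tilde O(h^2)$ in total. At all other states $|z_k|\le\Lambda$, and the negligible errors can be absorbed. There a mistake costs $\tilde O(\tau_k)$ and, by (4), requires
$$\big(1-e^{-2r|x|/t_k}\big)\,\Big|1-\frac\nu k+\frac\nu kz_k^2\Big|=\tilde O(\omega_k/h).\tag{15}$$

*Case $|x|\le r/2$.* By (F3), $k\ge c_0n/\Lambda^2$. Since $|\nu|\le C\sqrt n$, the second factor in (15) exceeds $1/2$. Thus $|x|=\tilde O(h)$, and also $\tau_k=\tilde O(h^3)$. By Lemma 2, these states cost $\tilde O(h^3)\sum_k(n-k)^{-1/2}=\tilde O(h^2)$.

*Case $|x|>r/2$.* The first factor in (15) is bounded below. For $p\ne0$, the set $\{|z|\le\Lambda:|p+p'z^2|\le\lambda\}$ consists of at most two intervals, of length at most $C\Lambda\lambda/|p|$. This is trivial if $\lambda\ge|p|/2$. Otherwise the quadratic has slope at least $|p|/\Lambda$ in absolute value on the set.

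So (15) confines $x$ to at most four intervals, whose lengths in the variable $z_k$ are
$$\tilde O\Big(\frac{k\omega_k}{h(1+|k-\nu|)}\Big).$$
When $|k-\nu|<1$, this bound already follows from $|z_k|\le\Lambda$. The displayed ratio is at least $c_0k^{-1/2}$, so Lemma 2 applies. Up to logarithmic factors, the expected cost of round $k$ is at most
$$\frac{k\omega_k^2}{1+|k-\nu|}\sqrt{\frac n{n-k}}\le\frac{2(M^{-2}+h^2)}{1+|k-\nu|}\sqrt{\frac n{n-k}} .$$
The sum over $k$ is $\tilde O(M^{-2}+h^2)$. Multiplying by $n$ completes the proof. ∎

### F. Proof of Theorem 3

**Lemma 6.** Under $\theta^*$, for $m\ge n/2$ and $r/2\le|y|\le2r$, the density of $X_m$ at $y$ is $f(t_m,x_0,y)+\tilde O(h)$.

*Proof.* Take $y>0$, the other case being symmetric, and let $\ell=\lfloor n/\Lambda^5\rfloor$. By (F1) and the exponential tail of the one-step density, paths of length $\ell$ that visit $(-\infty,0]$ contribute negligibly to the density at $y$. This holds both under $\theta^*$ and under constant use of arm $R$. On all other paths the two strategies coincide.

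By Lemma 3, the $\ell$-step density from any $x$ is therefore
$$\phi_{t_\ell}(y-x+bt_\ell)+\tilde O(h)=f(t_\ell,x,y)+\tilde O(h).$$
The formula for $f$ shows that it is $C^1$ in $x$ and solves $\mathcal L_{j(x)}f=0$. For $t\ge t_\ell$, its one-sided derivatives of each fixed order are $\tilde O(1)$. Thus
$$\Pi_{j(x)}f(t_k,\cdot,y)-f(t_{k+1},\cdot,y)=\tilde O\big(h^3+h^2\Psi_{t_1}(x)\big).$$
Telescoping over $\ell\le k<m$ and applying Lemma 2 gives a total error of $\tilde O(h)$. ∎

*Proof of (2).* Let $\Gamma_k=(\operatorname{sgn}(x)\Delta V_k)^+$. Under $\theta^*$, Lemma 1 reads
$$V_n(x_0)-P_n(\theta^*)=\sum_{k<n}E\Gamma_k(\bar X_k).$$
For $k\ge M_*$ and $|z_k|\le\Lambda$, the threshold rule agrees with the index rule. The estimates of Appendix E use the law of $\bar X_k$ only through Lemma 2. These rounds therefore contribute $\tilde O(h^2)$.

Now let $k<M_*$. By (F1), we may restrict $\Gamma_k$ to the windows $|x\mp r|\le\Lambda^2\sqrt{t_{k+1}}$, at negligible cost in both $L^1$ and $L^\infty$. Write $\int_\pm$ for integration over these windows. Their width is $\tilde O(\sqrt h)$, so Lemma 6 shows that the density of $\bar X_k$ there is
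$$f_\pm+(x\mp r)\,\partial_yf(1,x_0,\pm r)+\tilde O(h).\tag{16}$$

On the windows, $e^{-2r|x|/t_k}$ is negligible. Up to a negligible error, $(\operatorname{sgn}(x)I_k)^+$ is thus the even function of $z=z_k$ given by
$$qk^{-1/2}\phi(z)\big[\nu(1-z^2)/k-1\big]^+ .$$
Since $q\nu=(\gamma_L-\gamma_R)/6$, Lemma 5 gives, for $k_1\le k<M_*$,
$$\frac1h\int_\pm\Gamma_k=E(S/k-q)^++\tilde O(\omega_k),\qquad\int_\pm(x\mp r)\Gamma_k=\tilde O(\tau_kt_k).\tag{17}$$
The second estimate uses evenness and the identity $|x|-r=\sqrt{t_k}\,z_k+bt_k$.

For $k<k_1$, the windows have width $\tilde O(h)$ and $\Gamma_k\le1$. Summing over all $k<M_*$, the masses therefore total $\tilde O(h)$ and the first moments total $\tilde O(h^2)$. By (16),
$$V_n(x_0)-P_n(\theta^*)=\sum_\pm f_\pm\sum_{k<M_*}\int_\pm\Gamma_k+\tilde O(h^2).$$

It remains to identify the inner sums. From $x\ge0$, ending below $-r$ after $k\le M_*$ rounds has negligible probability under every strategy. Hence $V_k(x)=v_k((x-r-bt_k)/h)$ up to a negligible error. Because $E\xi^R=0$,
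$$A^+_{k+1}(q)-A_k^+(q)=\int\big[Ev_k(y+q+\xi^L)-Ev_k(y+\xi^R)\big]^+dy .$$
By (F1), this equals $h^{-1}\int_+\Gamma_k$ up to a negligible error. Reflection gives the same identity at $-r$. Summing over $k$ and using (1) proves (2).

*Proof of (3).* We drop the sign $\pm$. By (17),
$$A_{k+1}(q)-A_k(q)=E(S/k-q)^++\tilde O(\omega_k)\qquad(k_1\le k<M_*).\tag{18}$$
Let $v_k^0$ denote $v_k$ at $q=0$. All these functions are nonincreasing, and induction gives $v_k^0(y+kq)\le v_k(y)\le v_k^0(y)$. Therefore
$$0\le A_k(0)-A_k(q)\le kq.\tag{19}$$

The numbers $A_k(0)$ do not depend on the horizon. For an integer $m\ge n^{1/3}$, apply (18) and (19) with horizon $m^3$. For $m\le m'\le2m$ this gives
$$A_{m'}(0)-A_m(0)=ES\log(m'/m)+O(m^{-1/2}\log^Cm).$$
Summing over dyadic scales shows that $\mathfrak a$ exists, and that
$$A_m(0)=ES\log m+\mathfrak a+O(m^{-1/2}\log^Cm).$$

Return to horizon $n$ and take $m=\lceil n^{1/3}\rceil$. Then $qm$ and $\sum_{m\le k<M_*}\omega_k$ are both $\tilde O(n^{-1/6})$. Comparison with an integral gives, for every value $S\ge0$,
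$$\sum_{k\ge m}(S/k-q)^+=S\log\frac S{eqm}+O(qm+S/m).$$
The terms with $k\ge M_*$ have negligible total expectation, since they require $S\ge qM_*\ge c_0\Lambda^3$. Summing (18) over $m\le k<M_*$ and using (19), we obtain
$$A_{M_*}(q)=\mathfrak a+E\Big[S\log\frac S{eq}\Big]+\tilde O(n^{-1/6}),$$
which is (3). ∎

### G. Proofs of the Corollaries

Gaussian noise has the structure stated in Appendix A, with constants uniform in $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$. All the preceding proofs therefore apply, which gives Corollary 1.

For Corollary 2, note that $\theta^*$ does not depend on $a$. As $s$ ranges over $[1,2]$, the root $r_\alpha$ stays in a compact subset of $(0,\infty)$, where $\partial_ru(1,0)$ is bounded below by (4). Apply (1) with $a=c_{n,\alpha}$ and expand in $r$ about $r_\alpha$. The terms of order $h$ cancel, leaving coverage $1-\alpha+O(h^2)$. ∎
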